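# HOW MANY LINEAR FILTERS ARE NEEDED TO LOCATE A JUMP CURVE?

Claude

*Autonomous unpublished manuscript*

SUMMARY. We study estimation of the jump location curve of a regression surface when $n$ observations are first reduced to $K$ linear statistics chosen in advance. The curve is a graph with bounded second derivative, the jump magnitude is Lipschitz and bounded away from zero, the continuous part is Hölder with known exponent $\alpha\in(0,1]$, and the errors are normal. We prove a lower bound on the sup-norm risk for every $K\le n$, every choice of statistics and every homogeneous design. Up to a constant factor, it is attained on all such designs while it exceeds $(\log n/n)^{1/2}$, and on most jittered grids for all $K$. For $\alpha=1$, apart from logarithms, it is successively $K^{-2}$, $n^{-1/4}K^{-1/2}$, $n^{-2/5}K^{-1/5}$ and $K^{-2/3}$. The optimal full-data rate requires $K$ of order $n$. For $\alpha=1$ and $K=n^\nu$ with $0<\nu<1/2$, we also find the optimal exponent for random filters. They beat all fixed filters by a power of $n$ exactly when $\nu>1/6$.

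*Key words and phrases.* Jump regression function; difference kernel estimator; linear measurements; minimax lower bound; edge detection.

## 1. Introduction

A fault in a geological survey, or an edge in a picture, is usually sought in the outputs of a collection of filters. Each output has to be computed and stored, and some sensors record nothing else. It is therefore useful to know how many outputs a given accuracy requires.

Let us first recall some earlier work. Qiu (1997) introduced the rotational difference kernel estimator (RDKE). It maximizes $|M_n(\theta,x,y)|$, where $M_n$ is the difference of two one-sided kernel averages at position $(x,y)$ and angle $\theta$. He obtained the uniform rate $n^{-1/8}$ for a twice continuously differentiable curve, with a homogeneous design and a continuous part that is only Lipschitz. He noted that the search over angles is expensive, and asked how the computation could be reduced without losing the advantages of the method. Qiu (2002) proposed a procedure with fewer directions, and Bengs, Eulert and Holzmann (2019) developed asymptotic confidence sets for the rotational method. When all observations are used, the optimal uniform rate for such a curve is $(\log n/n)^{2/3}$ on suitably randomized designs, while a regular grid allows no better than $n^{-1/2}$ (Korostelev and Tsybakov, 1993).

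In practice $M_n$ is evaluated on a preassigned grid of positions and angles, as in Section 4 of Qiu (1997). Each value is linear in the observations. We determine how far this approach can be taken if the kernels are replaced by arbitrary linear statistics and the maximization by an arbitrary estimator.

The model is
$$Z_i=f(x_i,y_i)+\varepsilon_i,\quad i=1,\ldots,n,\qquad f(x,y)=g(x,y)+C(x)I_{y>\phi(x)},\qquad\ldots(1.1)$$
on $[0,1]^2$, with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Fix $L\ge1$ and $0<\alpha\le1$. Let $\mathcal F$ be the class of surfaces such that

(i) $g\in\mathcal G$, the set of functions with $|g|\le L$ and $|g(z)-g(z')|\le L|z-z'|^\alpha$;

(ii) $1/L\le|C|\le L$, and $C$ has Lipschitz constant at most $L$;

(iii) $\phi$ is twice continuously differentiable, $1/4\le\phi\le3/4$ and $|\phi''|\le L$.

Qiu's condition on $g$ is the case $\alpha=1$. For a given design, define
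$$R(K)=\inf_{W\in\mathbb R^{K\times n}}\ \inf_{\hat\phi}\ \sup_{f\in\mathcal F}E\|\hat\phi(WZ)-\phi\|_\infty .$$

Write $N=n/\log n$. For $\delta>0$ put
$$K_1=\delta^{\alpha-3/2},\qquad K_2=\delta^{-3/2}(N\delta)^{-\alpha/(1+\alpha)},\qquad K_3=N^{-1}\delta^{-5/2-1/(1+\alpha)},$$
$$K_4=N^{-2}\delta^{-5},\qquad K_5=\delta^{-3/2}\log n,$$
and
$$K^*(\delta)=\min\{\max(K_1,K_2,K_3,K_4),\,K_5\}.\qquad\ldots(1.2)$$
Let $r_n(K)$ be the solution $\delta$ of $K^*(\delta)=K$.

In Section 2 we prove that $R(K)$ is at least a constant times $r_n(K)$ on every homogeneous design. In Section 3 we attain this bound on every homogeneous design when $r_n(K)\ge N^{-1/2}$, and on most jittered grids for all $K\le n$. For $\alpha=1$ the result is as follows.

| Range of $K$ | $r_n(K)$ | Main statistics used |
|---|---|---|
| $1$ to $N^{1/6}$ | $K^{-2}$ | periodic sums of differences |
| $N^{1/6}$ to $N^{1/2}$ | $(NK^2)^{-1/4}$ | the same, with longer periods |
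| $N^{1/2}$ to $n^{6/7}(\log n)^{4/7}$ | $(N^2K)^{-1/5}$ | averages over squares |
| $n^{6/7}(\log n)^{4/7}$ to $n$ | $(\log n/K)^{2/3}$ | a subsample of the observations |

Three consequences deserve mention. First, for $\alpha=1$ the accuracy $n^{-1/8}$ needs only about $n^{1/16}$ statistics, but no fixed scan with $o(n)$ statistics keeps the optimal rate $N^{-2/3}$. Second, $\alpha$ has no effect on the rate when $K=n$, yet it governs three of the five terms in (1.2). Third, for $\alpha=1$ and $K=n^\nu$ with $1/6<\nu<1/2$, random filters are better than all fixed ones by a power of $n$. Section 4 gives their optimal exponent.

The closest earlier work is on compressive imaging. Castro, Haupt and Nowak (2006) studied the mean squared error of piecewise constant images recovered from noisy random projections. Donoho (2006), Needell and Ward (2013) and Kutyniok and Lim (2018) bounded the error of image reconstruction from linear measurements. Krishnamurthy, Bajwa and Willett (2013) gave guarantees for level set estimation from projections, and Arias-Castro and Eldar (2011) examined noise that enters before the measurement, as it does here. We know of no earlier matching bounds in terms of $K$ for a jump curve on an unknown continuous surface.

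Several of our tools are borrowed. The Borsuk–Ulam argument is standard in the theory of widths (Pinkus, 1985), and bounding a rank through a trace is classical (see Alon, 2009). Summing coordinates in groups with random signs comes from Charikar, Chen and Farach-Colton (2004). Gaussian nuisance signals appear in the lower bounds of Price and Woodruff (2011). That random linear information can beat deterministic information is known for other problems (Mathé, 1991).

Two limitations should be stated. We count statistics, not arithmetic operations. We also choose the filters before seeing the responses, so tracking methods such as that of Hall and Rau (2000) are not covered.

## 2. A Lower Bound for Fixed Filters

We use the following assumption on the design points $X_i=(x_i,y_i)$. For large $n$ it is implied by assumption (A) of Qiu (1997).

(A) The unit square has a measurable partition $\Delta_1,\ldots,\Delta_n$ with $X_i\in\Delta_i$, in which every cell has diameter at most $D_0n^{-1/2}$ and area $|\Delta_i|\in[1/(2n),2/n]$.

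The following conventions are used below.

(I) Constants in $O(\cdot)$ and $\lesssim$ depend only on $\alpha,L,\sigma,D_0$, and $n$ is large in terms of these.

(II) A function on the square is identified with its vector of values at the design points. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

(III) For an accuracy $\delta$, we write $h=\sqrt\delta$.

We have
$$\frac{K_2}{K_1}=(N\delta^{2+\alpha})^{-\alpha/(1+\alpha)},\qquad \frac{K_3}{K_2}=(N\delta^2)^{-1/(1+\alpha)},\qquad \frac{K_4}{K_3}=\big(N\delta^{(3+5\alpha)/(2+2\alpha)}\big)^{-1}.$$
Hence, for $\delta\le1$,
$$K^*(\delta)=\begin{cases}K_1,&\delta\ge N^{-1/(2+\alpha)},\\ K_2,&N^{-1/2}\le\delta\le N^{-1/(2+\alpha)},\\ \min\{\max(K_3,K_4),K_5\},&\delta\le N^{-1/2}.\end{cases}\qquad\ldots(2.1)$$
Also $N^{-2/3}\le r_n(K)\le1$ for $1\le K\le n$, and
$$K^*(t\delta)\le t^{-1/2}K^*(\delta)\quad\text{for }t\ge1.\qquad\ldots(2.2)$$

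THEOREM 2.1. *Under model (1.1) with conditions (i)–(iii), for every design satisfying (A) and every $1\le K\le n$,*
$$R(K)\gtrsim r_n(K).$$

COROLLARY 2.1. *Under the same conditions, $R(K)=O(N^{-2/3})$ is possible only if $K$ is at least a constant multiple of $n$. This applies to any estimator based on $K$ preassigned values of $M_n(\theta,x,y)$, whatever the kernels and window sizes.*

The corollary follows because $K^*(\delta)$ has order $n$ when $\delta$ has order $N^{-2/3}$.

PROOF OF THEOREM 2.1. Let $c\le1/4$ be a small constant and put $\delta=c^2r_n(K)$. By (2.2), $K\le cK^*(\delta)$. We show that the risk is at least of order $\delta$, using only surfaces with $C\equiv1$.

Fix $W$, and let $P$ be the orthogonal projection onto its row space $\mathcal V$. The Kullback–Leibler divergence between the laws of $WZ$ under $f$ and $f'$ is $\|P(f-f')\|^2/(2\sigma^2)$.

*A random bump.* Let $b(x)=x^4(1-x)^4$ on $[0,1]$ and $b=0$ elsewhere. Then $b$ has three continuous derivatives and $|b''|\le1$. Put $M=\lfloor1/h\rfloor-1$. Draw $\omega=(\xi,t,s)$ with independent coordinates, where $\xi$ is uniform on $[0,Mh)$, $t$ is uniform on $[3/8,1/2]$, and $s$ has a fixed smooth density $\rho$ supported in $[-1/16,1/16]$. The density of $(\xi,t)$ is at most 16.

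Both $t+sx$ and
$$\phi_\omega(x)=t+sx+\delta b((x-\xi)/h)$$
satisfy (iii). For any function $V$ on the plane, write $V^\omega(x,y)=V(x-\xi,y-t-sx)$. Then
$$u:=I_{y>t+sx}-I_{y>\phi_\omega(x)}=U^\omega,\qquad U(x,y)=I_{0<y\le\delta b(x/h)}.$$

Let $\kappa\le1$ be a smooth even probability density supported in $[-1,1]$, and let $\kappa_p(y)=\kappa(y/p)/p$. Define
$$V_p(x,y)=\int_0^{\delta b(x/h)}\kappa_p(y-y')\,dy',\qquad v_p=V_p^\omega,\qquad w_p=u-v_p .$$
Direct differentiation gives
$$0\le V_p\le\delta/p,\qquad \operatorname{Lip}(V_p)\lesssim\frac{\delta}{p\min(p,h)}.\qquad\ldots(2.3)$$
Apply Lemma 1 of the Appendix to an orthonormal basis of $\mathcal V$. For $p\ge\delta$ this gives
$$E\|Pw_p\|^2\lesssim K(\delta h+n\delta^2hp),\qquad E\|v_p\|^2\lesssim n\delta^2h/p.\qquad\ldots(2.4)$$

The part of the bump that the continuous surface cannot conceal is measured by
$$d(\omega)=\min_{g\in\mathcal G}\|P(u+g)\| .$$
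Put $\|a\|_*=\sup_{g\in\mathcal G}\langle a,g\rangle$. The set $P\mathcal G$ is compact, convex and symmetric. By separation, if $d(\omega)>0$ there is a unit vector $a\in\mathcal V$ with
$$\langle a,u\rangle\ge d(\omega)+\|a\|_*.\qquad\ldots(2.5)$$

*Case 1: $\delta\ge N^{-1/(2+\alpha)}$ and $\alpha<1$.* Put $q_j=2^{-j}\delta$, $Y_0=V_\delta$, and $Y_j=V_{q_j}-V_{q_{j-1}}$ for $j\ge1$. Then $|Y_j|\le1$ and $\operatorname{Lip}(Y_j)\lesssim1/q_j$. For each $x$, $Y_j$ vanishes outside the two intervals of length $4q_j$ centred at $0$ and $\delta b(x/h)$.

Almost surely no design point lies on either curve. Then $u=\sum_jY_j^\omega$ at the design points, with finitely many nonzero terms. Take weights $\theta_j$ proportional to $2^{-j(1-\alpha)/2}$ with sum one. If $d(\omega)>0$, then (2.5) gives $\langle a,Y_j^\omega\rangle>\theta_j\|a\|_*$ for some $j$. By Lemma 2,
$$\Pr(d>0)\lesssim\sum_{j\ge0}Khq_j^{1-\alpha}/\theta_j\lesssim K/K_1\le c .$$
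So $d(\omega)=0$ for some $\omega$. For the minimizing $g$, the surfaces $I_{y>t+sx}$ and $I_{y>\phi_\omega(x)}-g$ give the same law of $WZ$. Their curves are $\delta\|b\|_\infty$ apart, which proves the bound.

*Case 2: $\delta\ge N^{-1/3}$ and $\alpha=1$.* Now $Kh\le c$. Since $\sum_iP_{ii}\le K$, Markov's inequality gives a set of $t\in[3/8,1/2]$ of positive measure on which
$$\sum_{i:\,|y_i-t|\le\delta}P_{ii}\le32K\delta.\qquad\ldots(2.6)$$
For $a\in[-1,1]^{K+1}$, let $\phi_a(x)=t+\delta\sum_{j=0}^Ka_jb(x/h-j)$ and $f_a=I_{y>\phi_a(x)}$.

If $b(x_i/h-j)>0$, the $i$th coordinate of $f_a$ switches when $a_j$ crosses $(y_i-t)/\{\delta b(x_i/h-j)\}$. Choose $t$ satisfying (2.6) outside a finite exceptional set. Two switching values for the same $j$ then coincide only if the two points have the same ordinate and the same value of $b$. The design points are distinct and $b$ takes each positive value at most twice. Hence at most two points share a switching value.

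For the points in the band $|y_i-t|\le\delta$, replace each switch by a continuous ramp with values in $[0,1]$. Make the ramps so short that those with the same $j$ and different switching values do not overlap. This gives a continuous map $a\mapsto F_a\in\mathbb R^n$. The vector $F_a-f_a$ has at most $2(K+1)$ nonzero entries, all in the band and bounded by one. By Cauchy–Schwarz and (2.6),
$$\|P(F_a-f_a)\|^2\le2(K+1)\cdot32K\delta\le128c^2.$$
The Borsuk–Ulam theorem gives an $a$ on the boundary of the cube with $PF_a=PF_{-a}$. For small $c$ we get $\|P(f_a-f_{-a})\|\le\sigma$, while $\|\phi_a-\phi_{-a}\|_\infty=2\delta\|b\|_\infty$. The two-point testing bound completes this case.

*Case 3: $\delta<N^{-1/(2+\alpha)}$.* Put $\tau^2=\sigma^2(\log n)/100$. We claim that, for small $c$,
$$\Pr(d>\tau)\le1/2.\qquad\ldots(2.7)$$
By (2.1), one of the following three situations occurs.

(a) $\delta\ge N^{-1/2}$ and $K\le cK_2$. Take $p=(N\delta)^{-1/(1+\alpha)}$, so that $\delta\le p\le h$. By (2.5), $d>\tau$ implies that either $\|Pw_p\|>\tau$ or $\langle a,v_p\rangle>\|a\|_*$ for some $a\in\mathcal V$. Use (2.4) for the first event, and Lemma 2 with (2.3) and $q=p$ for the second. This gives
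$$\Pr(d>\tau)\lesssim K\Big(\frac{\delta h}{\log n}+N\delta^2hp+\delta hp^{-\alpha}\Big)=\frac K{K_5}+\frac{2K}{K_2}\le3c .$$

(b) $\delta<N^{-1/2}$ and $K\le c\min(K_3,K_5)$. Take $p=Q\delta^{1/(1+\alpha)}$, where $Q\ge1$ is a constant. Then $\min(p,h)\ge\delta^{1/(1+\alpha)}$. By (2.3), the supremum and the Hölder constant of $v_p$ are $O(\delta p^{-1}\min(p,h)^{-\alpha})=O(1/Q)$. Fix $Q$ so that $v_p\in\mathcal G$. Then $d\le\|Pw_p\|$, and
$$Ed^2\lesssim(K/K_5+K/K_3)\log n\le2c\log n.$$

(c) $\delta<N^{-1/2}$ and $K\le c\min(K_4,K_5)$. Take $p=K^{-1/2}$. This is at least $\delta$ because $K_5\le\delta^{-2}$. Since $d\le\|v_p\|+\|Pw_p\|$,
$$Ed^2\lesssim n\delta^{5/2}\sqrt K+K\delta^{3/2}=\big(\sqrt{K/K_4}+K/K_5\big)\log n\le2\sqrt c\,\log n.$$

With Markov's inequality in (b) and (c), this proves (2.7).

Write $\xi=\xi_0+jh$ with $0\le\xi_0<h$ and $0\le j<M$. By (2.7), there is a triple $(\xi_0,t,s)$ for which $d\le\tau$ for at least $M/2$ values of $j$. Consider the corresponding surfaces $I_{y>\phi_\omega(x)}-g_\omega$, where $g_\omega$ attains $d(\omega)$. Their curves are pairwise $\delta\|b\|_\infty$ apart. Each law is within divergence $(\log n)/200$ of the law under $I_{y>t+sx}$. Since $\delta<N^{-1/3}$, we have $\log(M/2)\ge(\log n)/7$. By Fano's inequality, every test among these surfaces has maximal error probability at least $1/2$. The theorem follows. ∎

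REMARK 2.1. In every case the derivatives of the competing curves are separated by a multiple of $\delta/h=\sqrt\delta$. The sup-norm risk for the tangent angle $\arctan\phi'$ is therefore at least of order $r_n(K)^{1/2}$.

## 3. Filters That Attain the Bound

We first treat an arbitrary homogeneous design.

THEOREM 3.1. *Under model (1.1) with conditions (i)–(iii), for every design satisfying (A) and every $1\le K\le n$,*
$$R(K)\lesssim\max\{r_n(K),N^{-1/2}\}.$$

The filters are built from vertical differences. For a column over $I=[x-p/2,x+p/2]\subset[0,1]$, put
$$m_j=p^{-2}\sum_i\big|\Delta_i\cap\big(I\times[(j-1)p,jp)\big)\big|\,Z_i,\qquad 1\le j\le1/p,$$
$$D_j=m_{j+1}-m_j,\qquad B_j=p^{-1}\int_I\big(1-|\phi(x')-jp|/p\big)_+\,dx' .\qquad\ldots(3.1)$$
Let $\beta_j$ be the value of $D_j$ when each $Z_i$ is replaced by $I_{y_i>\phi(x_i)}$. Lemma 3 relates these quantities and defines a constant $A$. In particular, only boundedly many $B_j$ are nonzero, so distant differences can share one statistic.

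Below, "with high probability" means outside an event of probability $O(1/n)$, uniformly over $\mathcal F$. With high probability, any fixed family of polynomially many normal variables stays within $O(\sqrt{\log n})$ standard deviations of the means. Final estimates are truncated to $[0,1]$, so the exceptional event adds $O(1/n)$ to the risk.

PROOF OF THEOREM 3.1. Let $Q$ be a large constant and $\delta_0=Q^{-(1+\alpha)/\alpha}$. Call the numbers $2^{-i}\delta_0$, $i\ge0$, levels. We show that, for each level $\delta\ge N^{-1/2}$,
$$O(K^*(\delta))\text{ fixed statistics give error }O(\delta)\text{ with high probability.}\qquad\ldots(3.2)$$
By (2.2) this suffices. Indeed, use the smallest level above a large multiple of $\max\{r_n(K),N^{-1/2}\}$, and take $\hat\phi=1/2$ if there is none.

At level $\delta$, divide $[0,1]$ into $\lfloor1/h\rfloor$ equal blocks. It is enough to estimate $\phi$ within $O(\delta)$ at their centres. Linear interpolation, extended linearly at the ends, then has uniform error $O(\delta+h^2)=O(\delta)$.

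Put
$$p=\max\{Q\delta,(N\delta)^{-1/(1+\alpha)}\},\qquad k=\lceil p^\alpha/\delta\rceil .$$
Since $N^{-1/2}\le\delta\le\delta_0$, we have $p^{1+\alpha}\le\delta$. Consequently
$$n^{-1/2}\le p\le h\le1/Q,\qquad k\ge Q,\qquad Q^2\delta\le kp\le2 .$$
In the column at each block centre $x$, record the $k$ statistics
$$S_r=\sum_{j\equiv r\ (\mathrm{mod}\ k)}D_j,\qquad 0\le r<k .$$
Each has at most $3/(kp)$ terms. By Lemma 3, with high probability,
$$\eta:=\max_r\Big|S_r-C(x)\sum_{j\equiv r}B_j\Big|\lesssim\frac{p^{\alpha-1}}k+\frac1{\sqrt{Nkp^3}}+\frac1{p\sqrt n}\lesssim\frac\delta p\le\frac1Q .\qquad\ldots(3.3)$$
Here we used $Nkp\ge Np^{1+\alpha}/\delta\ge\delta^{-2}$. The constants in (3.3) do not depend on $Q$.

Suppose an estimate with error at most $kp/4$ is available. For large $Q$, Lemma 4 and interpolation improve it to one with error at most $c_1\delta$, where $c_1$ does not depend on $Q$. At the first level $kp\ge1$, so we may start from the constant $1/2$. At any later level, the preceding estimate has error at most $2c_1\delta\le Q^2\delta/4\le kp/4$, once $Q$ is large. Thus the induction continues.

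Only the decoding uses earlier estimates. The statistics themselves are fixed. Level $\delta$ uses $O(k/h)=O(\max(K_1,K_2))$ of them, and by (2.2) the total over all preceding levels has the same order. This proves (3.2). ∎

On a regular grid, a horizontal curve can move between two rows without changing the data. Going below order $n^{-1/2}$ therefore requires more than (A). When $n$ is a square, a *jittered grid* is obtained by dividing the unit square into $n$ equal square pixels and drawing one point uniformly from each, independently. Every such design satisfies (A).

THEOREM 3.2. *Under model (1.1) with conditions (i)–(iii), a jittered grid has the following property with probability tending to one. Regarded as a fixed design, it satisfies*
$$R(K)\asymp r_n(K)\quad\text{for all }1\le K\le n .$$

PROOF. By Theorem 2.1 and the preceding proof, it remains to establish (3.2) for levels $N^{-2/3}\le\delta<N^{-1/2}$. The preceding construction supplies an estimate $\tilde\phi$ with error $O(N^{-1/2})$, using $O(K^*(N^{-1/2}))=O(K^*(\delta))$ statistics.

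Let $\mathcal L$ be the set of lines whose slope and intercept lie in $n^{-1}\mathbb Z\cap[-5L,5L]$. It has $O(n^2)$ elements. On each block of level $\delta$, the curve $\phi$ lies between two lines of $\mathcal L$ that are $O(\delta)$ apart.

*Case 1: $\max(K_3,K_4)\le K_5$.* Put $p_0=\min\{\delta^{1/(1+\alpha)},N\delta^{5/2}\}$. Then $K^*(\delta)=1/(N\delta^{5/2}p_0)$, and the condition of this case says that $p_0\ge1/(n\delta)$. We deduce that
$$p_0\ge n^{-1/2+\alpha/20}.\qquad\ldots(3.4)$$
For $\delta\le n^{-1/2-\alpha/20}$ this follows from $p_0\ge1/(n\delta)$. For larger $\delta$ it follows from the definition of $p_0$.

Let $p$ be the largest multiple of $n^{-1/2}$ not exceeding $p_0/4$, and let $H=\lceil1/(N\delta^2)\rceil$. Then $Hp\le h/2$. In each block take $H$ adjacent columns of width $p$, aligned with the pixels, with centres $x^{(1)},\ldots,x^{(H)}$. Choose them so that their common base $J$ has its midpoint $x_0$ within $n^{-1/2}$ of the block centre. Record all their differences $D_{lj}$, $1\le l\le H$. This uses $O(H/(ph))=O(K^*(\delta))$ statistics.

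For $\lambda\in\mathcal L$ define
$$T_0(\lambda)=\frac1H\sum_{l,j}D_{lj},\qquad T_1(\lambda)=\frac1H\sum_{l,j}\{jp-\lambda(x^{(l)})\}D_{lj},$$
where both sums are restricted to $|jp-\lambda(x^{(l)})|\le(A+1)p$. We can write $T_1(\lambda)=n^{-1}\sum_i\psi(X_i)Z_i$. The function $\psi$ does not depend on the jitter, is constant on pixels, is $O(1/(Hp))$, and is supported on $O(nHp^2)$ pixels over $J$.

We require the design to satisfy
$$\Big|n^{-1}\sum_i\psi(X_i)I_{y_i>\phi(x_i)}-\iint\psi I_{y>\phi(x)}\,dx\,dy\Big|\lesssim\delta\qquad\ldots(3.5)$$
for all these $\psi$, all levels and all $\phi$ satisfying (iii). To verify this, first replace $\psi$ by its positive or negative part and $\phi$ by a line of $\mathcal L$. Hoeffding's inequality and a union bound give the bound $O((NH)^{-1/2})=O(\delta)$ for all such choices, with probability tending to one. Now enclose a general $\phi$ between two lines $O(\delta)$ apart. The integral of $|\psi|$ between them is $O(\delta)$, so monotonicity gives (3.5).

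Choose the line $\lambda\in\mathcal L$ uniformly closest to $\tilde\phi$ on $J$. By (3.4), it is within $p$ of $\phi$ there. The sums above therefore include all nonzero $\beta_{lj}$ and $B_{lj}$. Let $\mu$ denote the normalized sum in (3.5), which is $T_1(\lambda)$ with $\beta_{lj}$ in place of $D_{lj}$. Then $\mu=O(p)$. By Lemma 3(c), the integral in (3.5) is the mean of $\phi-\lambda$ over $J$. Hence
$$\mu=\phi(x_0)-\lambda(x_0)+O(\delta).$$
By Lemma 3, with the noise bounded simultaneously over $\mathcal L$, we have with high probability
$$T_0(\lambda)=C(x_0)+O(h+p^\alpha+\delta/p),\qquad T_1(\lambda)=C(x_0)\mu+O(hp+p^{1+\alpha}+\delta).$$
The first error is $O(\delta/p)=o(1)$ and the second is $O(\delta)$. Thus $\lambda(x_0)+T_1(\lambda)/T_0(\lambda)=\phi(x_0)+O(\delta)$. Interpolation gives (3.2).

*Case 2: $\max(K_3,K_4)>K_5$.* Here we fit lines to a subsample, in the manner of Korostelev and Tsybakov (1993). Retain each design point independently with probability $K_5/n\le1$. The number $\#(\Omega)$ of retained points in a region $\Omega$ of the square is a sum of independent Bernoulli variables, with mean $K_5|\Omega|$. By Chernoff's inequality, with probability tending to one,
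$$\tfrac12K_5|\Omega|-O(\log n)\le\#(\Omega)\le2K_5|\Omega|+O(\log n).\qquad\ldots(3.6)$$
This holds at all levels, for the whole square and for all regions between two lines of $\mathcal L$ over a block. Fix a subsample with this property.

Record its $O(K_5)$ responses. Record also the $O(\sqrt n)=O(K_5)$ means $m_j$ over a grid of squares of side $n^{-1/4}$. At a block centre $x_0$, use the squares nearest to $(x_0,\tilde\phi(x_0)\pm n^{-1/8})$. With high probability, they estimate the two one-sided limits of $f$ at $(x_0,\phi(x_0))$ within $o(1)$. They therefore determine the sign of $C$, which we may take to be positive. Let $\hat m$ be the average of these two means.

Among the lines of $\mathcal L$ within $n^{-1/4}$ of $\tilde\phi$ on the block, let $\hat\lambda$ maximize
$$\sum(Z_i-\hat m)I_{y_i>\lambda(x_i)},$$
where the sum is over the retained points of the block. Compare it with a line $\lambda^*\in\mathcal L$ within $O(\delta)$ of $\phi$, and let $m$ be the number of retained points between the two lines.

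Since $K_5\delta h=\log n$, (3.6) shows that only $O(\log n)$ retained points lie between $\lambda^*$ and $\phi$. Apart from noise, each of these contributes $O(1)$ to the difference of the two criteria. Every other point between the lines contributes at least $1/(3L)$ in favour of $\lambda^*$. The noise is $O(\sqrt{m\log n})$, simultaneously for all pairs of lines. Hence
$$0\ge m/(3L)-O(\log n)-O(\sqrt{m\log n}),$$
and so $m=O(\log n)$. By (3.6), the area between the lines is $O(\delta h)$. Their uniform distance on the block is therefore $O(\delta)$. This proves (3.2). ∎

REMARK 3.1. If the values at the nodes have error $O(\delta)$, the slopes of the interpolant have error $O(\delta/h+h)=O(\sqrt\delta)$. So the bound of Remark 2.1 for the tangent angle is attained under (A) when $r_n(K)\ge N^{-1/2}$, and on the designs of Theorem 3.2 for all $K\le n$.

## 4. The Case of Random Filters

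In Case 3(a) of the proof of Theorem 2.1, the concealing surface $g$ was chosen with knowledge of $W$. This is no longer possible if $W$ is drawn at random. Let $R^{\rm ran}(K)$ be the minimax risk when $W$ may be random and independent of the errors. The estimator may use $(W,WZ)$, and the risk at each $f$ is averaged over $W$ as well. Constants in this section may also depend on the exponents chosen.

THEOREM 4.1. *Assume model (1.1) with conditions (i)–(iii) and $\alpha=1$. Let $K=\lfloor n^\nu\rfloor$, where $0<\nu<1/2$ is fixed. For all designs satisfying (A),*
$$R(K)=n^{-\min\{2\nu,\,(1+2\nu)/4\}+o(1)},\qquad R^{\rm ran}(K)=n^{-\min\{2\nu,\,(3+4\nu)/10\}+o(1)} .$$

PROOF. The first formula follows from Theorems 2.1 and 3.1. It also gives the upper bound in the second when $\nu\le1/6$.

*Upper bound for $\nu>1/6$.* Take $\delta=n^{-e}$ with $1/3<e<\min\{2\nu,(3+4\nu)/10\}$, and put
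$$p=n^{-1/4},\qquad k=\big\lceil\max\{16A,\ n^{-3/4}\delta^{-2}\log n\}\big\rceil .$$
Then $kp\le1$ and $p^2\le\delta$. At each block centre record $S_r=\sum_{j\equiv r}\zeta_jD_j$, where the $\zeta_j$ are independent random signs. This uses $O(k/h)=o(K)$ statistics.

For fixed $f$, the $O(p)$ remainders in Lemma 3(a) now carry independent signs. By Hoeffding's inequality, their sum in each $S_r$ is $O(\sqrt{p\log n/k})$ with high probability. The last two error terms in (3.3) satisfy the same bound, because $np^4=1$ and $kp\le1$. So Lemma 4 applies with $\eta=O(\sqrt{p\log n/k})=o(1)$, and gives error $O(p\eta+p^2)=O(\delta)$. The preliminary estimate it needs is supplied by (3.2) at accuracy $n^{-3/10}=o(p)$, with $O(n^{3/20})=o(K)$ further statistics.

*First lower bound.* Place $M=\lceil K\log^2n\rceil$ adjacent bumps $M^{-2}b(Mx-j)$ on the line $y=1/2$. Let each be present or absent independently with probability $1/2$, and take $g=0$ and $C=1$. Given $W$, the data amount to at most $K$ normal variables with independent errors and means bounded by $\sqrt n$. They carry mutual information at most $(K/2)\log(1+n/\sigma^2)=o(M)$ about the $2^M$ curves. Fano's inequality gives $R^{\rm ran}(K)\gtrsim M^{-2}=n^{-2\nu+o(1)}$.

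*Second lower bound.* Take $\delta=n^{-e}$ with $(3+4\nu)/10<e<1/2$. Put $p=n^{-1/4+\epsilon}$ and $\chi=n\delta^2hp$. For small fixed $\epsilon>0$,
$$\delta\le p\le h,\qquad\delta h\le\chi,\qquad K\chi\to0 .$$
Use the random bump of Section 2. Independently of it, let $g$ be a centred Gaussian field with covariance $\chi^{-1}E_\omega[v_p(z)v_p(z')]$.

We first check that $\Pr(g\in\mathcal G)\to1$. Derivatives of $v_p$ of order $j\le3$ are $O(\delta p^{-1-j})$, and at a given point they are nonzero with probability $O(hp)$. Thus $g$ is a Gaussian element of the Sobolev space $H^3$, and its derivatives of order $j$ have variance $O(n^{-1}p^{-2-2j})$. On a square of side $p$ with corner $z_0$, consider the rescaled field $g(z_0+pz)/p$. Its derivatives of order at most three have variance $O(1/(np^4))=O(n^{-4\epsilon})$. By Minkowski's inequality and the planar embedding $H^3\subset C^1$, the $r$th moment of its $C^1$ norm is $O(n^{-2\epsilon r})$ for every fixed $r\ge2$. Markov's inequality with large $r$, and a union bound over $O(p^{-2})$ squares, prove the assertion.

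Now reveal $\omega$ and $W$, and consider testing $g+I_{y>t+sx}$ against $g+I_{y>\phi_\omega(x)}$. Under both hypotheses $Z$ is normal with covariance
$$\Sigma=\sigma^2I+\chi^{-1}E[v_pv_p^T].$$
By Lemma 1, in the order of positive semidefinite matrices,
$$E[uu^T]\preceq2E[v_pv_p^T]+2E[w_pw_p^T]\preceq O(\chi)\,\Sigma .$$
After removing dependent rows of $W$, the divergence between the two laws of $WZ$, averaged over $\omega$, is
$$\tfrac12\operatorname{tr}\big\{(W\Sigma W^T)^{-1}WE[uu^T]W^T\big\}\lesssim K\chi\to0,$$
uniformly in $W$. With equal prior weights on the two hypotheses, every estimator therefore errs by at least $\delta\|b\|_\infty/2$ with probability at least $1/2-o(1)$. Since $g\in\mathcal G$ with probability tending to one, $R^{\rm ran}(K)\gtrsim\delta$. Letting $e$ decrease to $(3+4\nu)/10$ completes the proof. ∎

## Appendix

Lemmas 1 and 2 use the notation of the proof of Theorem 2.1.

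LEMMA 1. *Under (A), for $p\ge\delta$ and $a\in\mathbb R^n$,*
$$E\langle a,w_p\rangle^2\lesssim(\delta h+n\delta^2hp)\|a\|^2,\qquad E\|v_p\|^2\lesssim n\delta^2h/p .$$

PROOF. The second bound follows from $E\|v_p\|^2\le16n\iint V_p^2\le16n(\delta/p)\delta h$.

For the first, let $z=(z_1,z_2)$ and put
$$\Psi(z)=\int U(z')U(z'+z)\,dz',\qquad\Gamma(z)=\int\rho(s)\Psi(z_1,z_2-sz_1)\,ds .$$
Let $\Gamma_p=\Gamma-2\kappa_p*\Gamma+\kappa_p*\kappa_p*\Gamma$, with convolution in the second coordinate. Bound the density of $(\xi,t)$ by 16 and extend the integral of the square to the whole plane. This gives
$$E\langle a,w_p\rangle^2\le16\sum_{i,j}a_ia_j\Gamma_p(X_i-X_j)\le16\|a\|^2\max_i\sum_j|\Gamma_p(X_i-X_j)|.\qquad\ldots(A.1)$$

We have $0\le\Psi\le\delta h$, and $\Psi(z)=0$ for $|z_2|>\delta$. Hence $\Gamma\le\delta h$, $\int\Gamma\,dz_2\le2\delta^2h$, and $\Gamma$ vanishes unless $|z_2|\le|z_1|+\delta$. For $z_1\ne0$,
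$$\Gamma(z)=|z_1|^{-1}\int\Psi(z_1,y)\,\rho\big((z_2-y)/z_1\big)\,dy .$$
It follows that
$$\Gamma(z)\lesssim\delta h\min(1,\delta/|z|),\qquad|\partial_2^2\Gamma(z)|\lesssim\delta^2h/|z_1|^3 .$$

For $|z|\le12p$ we use $|\Gamma_p-\Gamma|\lesssim\delta^2h/p$. For $|z|>12p$, the value $\Gamma_p(z)$ is zero unless $|z_2|\le|z_1|+3p$, and then $|z_1|\ge|z|/3$. Moreover, $\Gamma_p$ is the convolution of $\Gamma$ with a signed measure on $[-2p,2p]$ of total variation at most 4, whose moments of order zero and one vanish. Taylor's formula then bounds $|\Gamma_p(z)|$ by $O(p^2\delta^2h/|z|^3)$. Altogether,
$$|\Gamma_p(z)|\lesssim\min\{\delta h,\ \delta^2h/|z|,\ \delta^2hp^2/|z|^3\}.$$

By (A), a disc of radius $r\ge n^{-1/2}$ contains $O(nr^2)$ design points. Summing over dyadic annuli, the last sum in (A.1) is at most a constant times
$$\delta h+\sum_{r=2^l n^{-1/2},\ l\ge0}n\delta^2h\min(r,p^2/r)\lesssim\delta h+n\delta^2hp .\qquad∎$$

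LEMMA 2. *Let $0<q\le1$ and $\gamma,\theta>0$. Suppose that $V$ vanishes for $x\notin(0,h)$, that $|V|\le\gamma$ and that $\operatorname{Lip}(V)\le\gamma/q$. Suppose also that each $V(x,\cdot)$ vanishes outside two intervals of length $4q$. Then*
$$\Pr\big\{\langle a,V^\omega\rangle>\theta\|a\|_*\text{ for some }a\in\mathcal V\big\}\lesssim K\gamma hq^{1-\alpha}/\theta .$$

PROOF. Fix $s$, $\xi_0\in[0,h)$ and $t_0\in[0,q)$. Consider the finite array of parameters $\omega=(\xi_0+jh,t_0+lq,s)$, with $j,l$ integers, that lie in the range of $\omega$. At any point, at most ten of the functions $V^\omega$ are nonzero. Any sum of them with coefficients in $\{-1,0,1\}$ is therefore bounded by $10\gamma$ and has Lipschitz constant at most $40\gamma/q$. Such a sum belongs to $\Lambda\mathcal G$, where $\Lambda=40\gamma q^{-\alpha}$. Thus, for every $a$,
$$\sum_\omega|\langle a,V^\omega\rangle|\le\Lambda\|a\|_* .$$

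Let $\mathcal I$ be the set of parameters in the array for which the event occurs, and choose a corresponding $a_\omega\in\mathcal V$ for each. The matrix
$$\big(\langle a_\omega,V^{\omega'}\rangle/\langle a_\omega,V^\omega\rangle\big)_{\omega,\omega'\in\mathcal I}$$
has unit diagonal and rank at most $K$. Its absolute row sums, and hence the moduli of its eigenvalues, are at most $\Lambda/\theta$. Taking the trace shows that $\mathcal I$ has at most $K\Lambda/\theta$ elements. Integrating over $\xi_0$, $t_0$ and $s$ bounds the probability by $16hqK\Lambda/\theta$. ∎

LEMMA 3. *Assume (A) and $f\in\mathcal F$. There is a positive integer $A=A(L,D_0)$ such that the following hold in (3.1) whenever $n^{-1/2}\le p\le1/(16A)$.*

(a) $ED_j=C(x)\beta_j+O(p^\alpha)$.

(b) *$\beta_j=B_j=0$ if $|jp-\phi(x)|>Ap$, and always $|\beta_j-B_j|\lesssim1/(p\sqrt n)$.*

(c) *$\sum_j\beta_j=\sum_jB_j=1$, and $\sum_jjpB_j=p^{-1}\int_I\phi=\phi(x)+O(p^2)$.*

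(d) *$\operatorname{Var}(\sum_ja_jD_j)\lesssim\sum_ja_j^2/(np^2)$. This also holds for sums over several non-overlapping columns.*

PROOF. The weights in $m_j$ are nonnegative and sum to one. They involve only design points within $D_0p$ of the corresponding square. Conditions (i) and (ii) now give (a).

Condition (iii) implies $|\phi'|\le2L$. For large $A$ and $|jp-\phi(x)|>Ap$, all cells involved in $D_j$ therefore lie on one side of the curve. Next, $B_j$ is exactly the difference of the means of $I_{y>\phi(x)}$ over the two squares. So $\beta_j-B_j$ comes only from cells with points on both sides of the curve. These cover an area $O(pn^{-1/2})$ of the column. This proves (b).

In (c), the sum of the $\beta_j$ telescopes. The statements about $B_j$ hold because piecewise linear interpolation reproduces linear functions.

Finally, $\sum_ja_jD_j=\sum_iZ_i\iint_{\Delta_i}\psi$ for a step function $\psi$ with $\iint\psi^2\le4p^{-2}\sum_ja_j^2$. By Cauchy–Schwarz, its variance is at most $(2\sigma^2/n)\iint\psi^2$. ∎

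LEMMA 4. *In the setting of Lemma 3, let $k\ge16A$ be an integer and let $\zeta_j=\pm1$, $j\in\mathbb Z$, be known signs. Suppose we are given a number $t$ with $|t-\phi(x)|\le kp/4$, and numbers $S_0,\ldots,S_{k-1}$ with*
$$\Big|S_r-C(x)\sum_{j\equiv r\ (\mathrm{mod}\ k)}\zeta_jB_j\Big|\le\eta .$$
*If $\eta$ is below a constant depending only on $A$ and $L$, these numbers determine an estimate of $\phi(x)$ with error $O(p\eta+p^2)$.*

PROOF. For the $k$ integers $j$ with $-kp/2<jp-t\le kp/2$, put $\tilde D_j=\zeta_jS_{j\bmod k}$. These integers include every $j$ with $|jp-\phi(x)|\le3Ap$. By Lemma 3(b), $|\tilde D_j-C(x)B_j|\le\eta$.

Some $B_j$ is at least $1/(2A+1)$. For small $\eta$, a maximizer $j^*$ of $|\tilde D_j|$ therefore has $B_{j^*}\ne0$. The window $|j-j^*|\le2A$ then contains all nonzero $B_j$ and lies among our $k$ integers. Summing over this window and using Lemma 3(c), we obtain
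$$j^*p+p\,\frac{\sum(j-j^*)\tilde D_j}{\sum\tilde D_j}=\sum_jjpB_j+O(p\eta)=\phi(x)+O(p\eta+p^2).\qquad∎$$
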